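# PARAMETERIZED APPROXIMABILITY OF THE DIRECTED MINIMUM STEINER CYCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Steiner cycle problem (SCP) asks for a cheapest simple cycle through $k$ given terminals of a weighted complete graph. We study it on directed graphs with the $\beta$-relaxed triangle inequality, and we require that $k$ stays out of the exponent of the input size $N$. For every fixed $\beta>1$, computing an optimal cycle is W[1]-hard with respect to $k$. In contrast, we give a randomized $(1+\varepsilon)$-approximation algorithm with running time $F(k,\beta,\varepsilon)\,N^{O(1)}$, where the exponent is an absolute constant. It is derived from a result on arbitrary directed graphs with positive edge costs. If $k$ given pairs can be joined by vertex-disjoint paths of minimum total cost $OPT$, then a randomized algorithm finds, in time $F(k,\varepsilon)\,N^{O(1)}$, paths of total cost at most $(1+\varepsilon)OPT$ that are disjoint apart from edges of total cost at most $\varepsilon\, OPT$.

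**Keywords:** Approximation scheme, parameterized complexity, Steiner cycle, relaxed triangle inequality, disjoint paths

**Mathematics Subject Classification 2020:** 68Q27, 68W20, 68W25

## 1 INTRODUCTION

The minimum Steiner tree problem is easy when there are few terminals. The Dreyfus–Wagner algorithm [8] solves it in time $3^kN^{O(1)}$, where $k$ is the number of terminals and $N$ is the input size. The *minimum Steiner cycle problem* (SCP) replaces the tree by a simple cycle in a complete graph. Under the triangle inequality it is easy in the same sense, since the non-terminals can be ignored.

Steinová [18] showed that directed SCP with general costs has no polynomial approximation ratio unless $P=NP$, already for four terminals. She also considered the intermediate problem $\Delta_\beta$SCP, in which the costs satisfy the $\beta$-relaxed triangle inequality. There an optimal cycle may need arbitrarily many non-terminals. For undirected graphs she obtained the ratio $\beta^2+\beta$, which does not improve when $k$ is small. The directed case was left without an algorithm.

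We ask whether directed $\Delta_\beta$SCP has a counterpart of the Dreyfus–Wagner algorithm. That is, which approximation ratios can be reached if the exponent of $N$ may not depend on $k$?

For undirected graphs the answer is known, even with general costs. Björklund, Husfeldt and Taslaman [6] find a shortest cycle through $k$ vertices in randomized time $2^kN^{O(1)}$, and rounding turns this into an approximation scheme for weighted graphs, see [4]. Their method reverses parts of a walk, so it needs symmetry. Zhao and Xiao [19] recently solved the undirected minimum-cost disjoint paths problem in polynomial time for each fixed number of paths.

In directed graphs, finding two disjoint paths is NP-hard [9], and finding $k$ disjoint paths is W[1]-hard even in acyclic graphs [17]. Giannopoulou, Kawarabayashi, Kreutzer and Kwon [10] either find paths that use every vertex at most twice, or conclude that no disjoint paths exist. Their algorithm does not take costs into account. The case in which each path has to be a shortest path was recently solved in [1, 7, 13]. In all four papers the exponent of $N$ grows with $k$. Lopes and Sau [14] confine the intersections of the paths to a set of prescribed size, and study this problem under further parameters such as directed treewidth.

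We answer the question in two parts. For every fixed $\beta>1$, solving directed $\Delta_\beta$SCP exactly is W[1]-hard (Theorem 1). Our main result is that every ratio $1+\varepsilon$ can nevertheless be reached by a randomized algorithm in time $F(k,\beta,\varepsilon)N^{O(1)}$ (Theorem 4). Under standard assumptions, the dependence on none of $k$, $\beta$ and $1/\varepsilon$ can be made polynomial.

The main step needs no triangle inequality. In any directed graph with positive costs in which $k$ prescribed disjoint paths exist, we find almost disjoint paths of almost optimal cost in randomized time $F(k,\varepsilon)N^{O(1)}$ (Theorem 3). To our knowledge, this is new even for acyclic graphs.

Several ingredients come from earlier work. The plan of first finding a light structure that contains a good solution, and then slicing it, follows approximation schemes for planar graphs [12]. Dynamic programming over portals is due to Arora [3]. Distances from the sources serve as coordinates in [5], and recursive cuts are used for disjoint shortest paths in [13]. Shortcutting by Hall's theorem appears in [2]. Our contribution is to obtain the light structure and the portals in a directed graph that has no geometry or sparsity.

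Section 2 fixes the notation, and Section 3 contains the hardness results. The approximation scheme is developed in Section 4. Section 5 gives a summary and open questions.

## 2 PRELIMINARIES

Graphs are directed and have no loops, and $n$ denotes the number of vertices. Edge costs are positive rationals. Paths and cycles are simple, and a cycle may have two edges. For a path $P$, the subpath from $x$ to $y$ is $P[x,y]$, and the vertices of $P$ other than its ends are *inner*. Functions on edges or vertices are extended to sets and paths by summation.

Let $\beta\ge1$ be rational. A cost function $c$ on a complete graph satisfies the *$\beta$-relaxed triangle inequality* if $c(u,v)\le\beta(c(u,w)+c(w,v))$ for all distinct $u,v,w$. By induction on $i$,
$$c(u,v)\le\beta^i c(P)\quad\text{for every path $P$ from $u$ to $v$ with at most $2^i$ edges.}\tag{1}$$
In $\Delta_\beta$SCP we are given such a graph and a set $K$ of $k\ge2$ terminals. We look for a cheapest *Steiner cycle*, that is, a cycle containing $K$.

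Given pairs $(s_1,t_1),\dots,(s_k,t_k)$ consisting of $2k$ distinct vertices, a *linkage* is a system of vertex-disjoint paths $P_1,\dots,P_k$, where $P_i$ leads from $s_i$ to $t_i$. In this context the $2k$ ends are the terminals, and $OPT(c)$ is the minimum cost of a linkage under $c$.

The letter $F$ stands for computable functions, and every exponent $O(1)$ is an absolute constant. Our algorithms use uniform random numbers from $(0,1]$. These are only compared with rationals, so their digits can be drawn on demand.

## 3 HARDNESS OF $\Delta_\beta$SCP ON DIRECTED GRAPHS

We show that an arbitrarily small relaxation of the triangle inequality already makes the exact problem W[1]-hard. The reduction starts from the following problem.

**Definition 1.** In *Hamiltonian cycle by feedback vertex set*, we are given a directed graph $G=(V,E)$ and a set $K\subseteq V$ such that $G-K$ is acyclic. The question is whether $G$ has a Hamiltonian cycle.

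**Lemma 1** ([11, Theorem 1])**.** This problem is W[1]-hard with respect to $|K|$.

**Theorem 1.** For every fixed $\beta>1$, directed $\Delta_\beta$SCP is W[1]-hard with respect to the number of terminals.

**Proof.** Let $(G,K)$ be as in Definition 1. We may assume that $G$ is strongly connected and that $k=|K|\ge2$. Number the vertices of $G-K$ by $1,\dots,p$ in topological order, and let $a(v)=b(v)$ be the number of $v$. For $v\in K$ put $a(v)=0$ and $b(v)=p+1$.

Every edge $(u,v)\in E$ has *span* $\gamma(u,v)=b(v)-a(u)\ge1$. The spans along a path from $u$ to $v$ add up to at least $b(v)-a(u)$. Along a closed walk they add up to $p+1$ times the number of visits to $K$.

Put $S=k(p+1)$ and $W=1+\lceil S/(\beta-1)\rceil$. Give each $e\in E$ the length $\ell(e)=W\gamma(e)-1\ge(W-1)\gamma(e)$, and let $d$ be the resulting distance in $G$. On the complete graph with vertex set $V$, let $c=\ell$ on $E$ and $c=\beta d$ elsewhere. Since $W\le\beta(W-1)$, every $(u,v)\in E$ satisfies
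$$\ell(u,v)\le\beta(W-1)\gamma(u,v)\le\beta d(u,v).$$
Hence $d\le c\le\beta d$ everywhere, which implies the $\beta$-relaxed triangle inequality.

A Steiner cycle consisting of $r$ edges of $E$ costs exactly $WS-r$. Now consider a Steiner cycle with an edge outside $E$. Replacing all such edges by shortest paths gives a closed walk in $G$ of length at least $(W-1)S$. Each replaced edge costs at least $(\beta-1)(W-1)\ge S$ more than its shortest path, so the cycle costs at least $WS$.

Thus the optimum is $WS-n$ if $G$ is Hamiltonian, and at least $WS-n+1$ otherwise. □

**Corollary 1.** A $(1+\varepsilon)$-approximation algorithm for directed $\Delta_\beta$SCP with running time $F(k,\beta)(N/\varepsilon)^{O(1)}$ implies $FPT=W[1]$. One with running time $F(\beta,\varepsilon)N^{O(1)}$ or $F(k,\varepsilon)(\beta N)^{O(1)}$ implies $P=NP$. For randomized algorithms, the randomized versions of these collapses follow.

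**Proof.** For the first claim, take $\varepsilon=1/(WS)$ above. For the second, metric TSP is APX-hard [16]. For the third, the reduction in [18, Theorem 1] excludes the ratio 2 with four terminals and costs in $\{1,2n+1\}$. These costs satisfy the inequality with $\beta=n+1$. □

## 4 APPROXIMATING THE DIRECTED MINIMUM STEINER CYCLE PROBLEM

We first look for linkages under costs that are within a constant factor of a directed metric. Sections 4.1 and 4.2 give an approximation scheme for this case. Sections 4.3 and 4.4 derive the main results from it.

**Definition 2.** Let $\Lambda$ and $L$ be positive integers. A *$(\Lambda,L)$-instance* consists of a complete graph on $V$, of $k\ge2$ terminal pairs, and of integer edge functions $c,d$ such that $d$ satisfies the triangle inequality and
$$1\le d\le c\le\Lambda d,\qquad d\le2L,\qquad n\le L,\qquad OPT(c)\le L.$$
We put $d(v,v)=0$.

Fix such an instance and an accuracy $\eta\in(0,1]$. A *constant* is a number computable from $k,\Lambda,\eta$. A quantity is *small* if it is at most $(\log_2L)^C$ for a constant $C$. A product of constantly many small quantities is small, and every small quantity is at most a constant times $L$.

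Let $\mu$ assign positive integer weights to the vertices. An edge $(x,y)$ is *covered* if $c(x,y)\le\min\{\mu(x),\mu(y)\}$. Define $c_\mu=c$ on covered edges and $c_\mu=\Lambda d$ on all other edges. Then $d\le c\le c_\mu\le\Lambda d$.

In a linkage, any subpath can be replaced by a single edge. Therefore, if $c'\in\{c,c_\mu\}$ and $R$ is a nontrivial subpath from $x$ to $y$ of a linkage that is optimal for $c'$, then
$$d(R)\le c'(R)\le c'(x,y)\le\Lambda d(x,y).\tag{2}$$

We use the following standard sampling bound twice.

**Lemma 2.** Let $\xi_x$, $x\in X$, be independent and uniform in $(0,1]$. Fix at most $M$ triples $(Y,w,z)$, where $Y\subseteq X$ is finite, $w\ge0$ is a function on $Y$, and $z>0$. Call $x\in Y$ *selected* for the triple if $w(x)\ge z\xi_x$. Let $g\ge\log_2(8M)$. With probability at least $3/4$, the following holds for every triple: at most $6w(Y)/z+g$ elements are selected, and at least one is selected if $w(Y)\ge gz$.

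**Proof.** Elements are selected independently, with probabilities $\min\{1,w(x)/z\}$. If $t$ is at least six times the mean, then at least $t$ elements are selected with probability at most $2^{-t}$ [15, Theorem 4.4]. No element is selected with probability at most $e^{-w(Y)/z}$. The total failure probability is thus at most $2M2^{-g}\le1/4$. □

### 4.1 Covering a Good Linkage by Small Weights

We compute $\mu$ such that $\mu(V)/L$ is small and $OPT(c_\mu)$ is close to $OPT(c)$. The idea is to find, for a pair $(u,v)$, many cheap paths that try to avoid each other. If an optimal subpath from $u$ to $v$ overlaps them considerably, we have located a constant fraction of it. Otherwise they are nearly disjoint, and a random one of them can replace the subpath.

Put
$$\lambda=\lfloor\log_2L\rfloor+1,\quad B=\lceil16k\Lambda/\eta\rceil,\quad\delta=\frac{\eta}{8B},\quad m=16\Lambda\lambda B,\quad A=\Lambda+2m(1+2B).$$
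Choose a constant $T$ with $2\Lambda(1-\delta/4)^T\le\eta/4$, and put $g=\lceil\log_2(8Tn^4)\rceil$ and $h=\lceil2gA/\delta\rceil$. The numbers $m,A,g,h$ are small.

A pair $(u,v)$ of distinct vertices is processed in the subgraph induced by $u$, $v$ and the non-terminals. Start with $\nu_0=0$. For $a=1,\dots,m$, define edge lengths
$$\ell_a(x,y)=c(x,y)+B\min\{c(x,y),\nu_{a-1}(x)\}+B\min\{c(x,y),\nu_{a-1}(y)\}.$$
Let $f_a(x)$ be the $\ell_a$-distance from $u$ to $x$, and let $Q_a$ be an $\ell_a$-shortest path from $u$ to $v$. Put $\nu_a(u)=\nu_a(v)=0$. For every other $x$, let $\nu_a(x)$ be the largest cost of an edge of $Q_1,\dots,Q_a$ at $x$, or 0 if there is none.

Finally, let $\nu(u)=\nu(v)=c(u,v)$, and let $\nu=\nu_m$ elsewhere. We have $c(Q_a)\le\ell_a(u,v)=c(u,v)$, and hence
$$\nu(V)\le4m\,c(u,v).\tag{3}$$

Draw fresh uniform numbers $\xi_x$, and give $x$ the *rank* $\rho(x)=h\nu(x)/\xi_x$. A pair $(x,y)$ of distinct vertices of the subgraph is a *child* of $(u,v)$ if both $\rho(x)$ and $\rho(y)$ are at least
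$$\sigma(x,y)=c(x,y)+\sum_{a=1}^m|f_a(x)-f_a(y)|.$$
Generation 0 consists of the pairs $(s_i,t_i)$. Generation $r+1$ is the set of children of the pairs in generation $r$. We let $\mu$ be 1 plus the sum of the functions $\nu$ of all pairs in generations $0,\dots,T$. Each generation has at most $n^2$ pairs, so $\mu$ is computed in time $F(k,\Lambda,\eta)L^{O(1)}$.

**Lemma 3.** The expected value of $\mu(V)/L$ is small.

**Proof.** Fix a pair $(u,v)$ and a power of two $z$. We bound the expected total cost of the children $(x,y)$ with $z\le\sigma(x,y)<2z$.

Assign each $y\notin\{u,v\}$ with $\nu(y)>0$ to a path $Q_a$ on which the value $\nu(y)$ is attained, and assign $u,v$ to $Q_1$. Fix $x$. Along an edge $e$ of $Q_a$, the function $f_a$ grows by at least $c(e)$. The vertices $y$ of $Q_a$ with $|f_a(x)-f_a(y)|<2z$ therefore form a subpath of cost less than $4z$. Those of its inner vertices that are assigned to $Q_a$ have total $\nu$-weight at most $8z$.

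Since $\Pr[\rho(y)\ge z]\le\min\{1,h\nu(y)/z\}$, the expected number of possible partners $y$ of $x$ with rank at least $z$ is at most $m(8h+2)\le10mh$. By independence and (3), the expected cost in question is at most
$$2z\cdot\frac{h\nu(V)}{z}\cdot10mh\le80m^2h^2c(u,v).$$

As $1\le\sigma\le2\Lambda L(1+m(1+2B))$, the number of relevant values of $z$ is small. So each generation multiplies the expected total cost of the pairs by a small factor. Generation 0 costs at most $\Lambda L$, and $T$ is constant. The claim follows from (3) and $n\le L$. □

**Lemma 4.** With probability at least $3/4$, we have $OPT(c_\mu)\le OPT(c)+\eta L$.

**Proof.** Fix a linkage $P_1,\dots,P_k$ that is optimal for $c$. For an inner vertex $x$ of one of its paths, let $w(x)$ be the total cost of the two path edges at $x$.

Let $R=P_i[u,v]$ be a nontrivial subpath, and let $Q_a,f_a,\nu$ refer to $(u,v)$. For $x$ before $y$ on $R$, put
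$$\sigma_R(x,y)=\sum_{(x',y')\in R[x,y]}\Big(\Lambda c(x',y')+\sum_{a=1}^m|f_a(x')-f_a(y')|\Big).$$
This quantity is additive along $R$, and $\sigma(x,y)\le\sigma_R(x,y)$. The increases of $f_a$ along $R$ add up to at most $\ell_a(R)\le(1+2B)c(R)$. The decreases add up to no more than that, because $f_a(u)=0\le f_a(v)$. Together with (2), this gives
$$\sigma_R(u,v)\le A\,c(R)\le h\,c(u,v)\le\min\{\rho(u),\rho(v)\}.\tag{4}$$

Imagine that the numbers $\xi$ are drawn in advance for all generations and all pairs. Apply Lemma 2 with one triple for each generation $r<T$, each $R$, and each $x,y$ as above. The triple consists of the inner vertices of $R[x,y]$, the function $\nu$, and $z=\sigma_R(x,y)/h$. With probability at least $3/4$, the following holds in all these cases.

$(*)$ If all inner vertices of $R[x,y]$ have rank less than $\sigma_R(x,y)$, then their total $\nu$-weight is less than $g\,\sigma_R(x,y)/h$.

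We assume $(*)$ from now on.

*Step 1: cutting the linkage into pieces.* For $R$ as above, define its overlap
$$o(R)=\sum_{x\text{ inner in }R}\min\{w(x),\nu(x)\}.$$
Call $R$ *loose* if it has an inner vertex and $o(R)\le\delta c(R)$.

The *pieces* of generation 0 are $P_1,\dots,P_k$. We maintain that the ends of a piece of generation $r$ form a pair of generation $r$. Single edges and loose pieces are final. Every other piece $R$ of a generation $r<T$ is split as follows.

Initially, all vertices of $R$ are breakpoints. While there are consecutive breakpoints $x,y$ of which one has rank less than $\sigma_R(x,y)$, remove that one. By (4), the ends of $R$ are never removed. When the process stops, consecutive breakpoints form children of $(u,v)$. The subpaths between them become pieces of generation $r+1$.

Every inner vertex of a new piece $R[x,y]$ was removed because of a subpath of $R[x,y]$. Its rank is therefore less than $\sigma_R(x,y)$. By $(*)$ and (4), the removed vertices have total $\nu$-weight at most $gA\,c(R)/h\le\delta c(R)/2$. Since $o(R)>\delta c(R)$, the remaining inner breakpoints have total $w$-weight at least $\delta c(R)/2$.

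All inner vertices of $R$ together have $w$-weight at most $2c(R)$. Thus the $w$-weight of the inner vertices of pieces shrinks by the factor $1-\delta/4$ in each generation. Call a piece of generation $T$ *unfinished* if it has an inner vertex. Its cost is at most the $w$-weight of its inner vertices. The unfinished pieces therefore have total cost at most
$$2L(1-\delta/4)^T\le\eta L/(4\Lambda).\tag{5}$$

*Step 2: replacing the loose pieces.* For a loose piece $R$ and each of its paths $Q_a$,
$$c(Q_a)\le\ell_a(Q_a)\le\ell_a(R)\le c(R)+2B\,o(R)\le(1+\eta/4)c(R)\le2c(R).\tag{6}$$
Replace every loose piece, independently, by a uniformly random one of its $m$ paths. This turns $P_i$ into a walk $W_i$ with $c(W_i)\le(1+\eta/4)c(P_i)$.

We claim that, for each vertex $x$ and each $i$, at most $8\Lambda\lambda$ loose pieces of $P_i$ have a path $Q_a$ through $x$. Consider such pieces with cost in $[z,2z)$. Let $u'$ be the start of the first and $v'$ the end of the last. By (6), $d(u',v')\le d(u',x)+d(x,v')\le8z$. By (2), $c(P_i[u',v'])\le8\Lambda z$. The pieces are edge-disjoint, so there are at most $8\Lambda$ of them. Summing over the $\lambda$ powers of two $z\le L$ proves the claim.

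Let $O_i$ be the set of pairs $(x,t)$, with $t$ a positive integer, such that $W_i$ has an edge of cost at least $t$ at $x$. Then $\sum_i|O_i|\le2\sum_ic(W_i)\le4L$. Suppose that $x$ is an inner vertex of a path $Q_a$ inserted into $W_i$, and that $Q_a$ has an edge of cost at least $t$ at $x$. We put $(x,t)$ into the set $O_i'$ if $t\le\nu_{a-1}(x)$, and into the set $O_i''$ otherwise.

A piece $R$ contributes at most $(\ell_a(Q_a)-c(Q_a))/B\le2c(R)/B$ elements to $O_i'$. So $\sum_i|O_i'|\le2L/B$.

For a fixed piece, at most one index $a$ puts $(x,t)$ into $O_i''$, because this requires $\nu_{a-1}(x)<t\le\nu_a(x)$. By the claim,
$$\Pr[(x,t)\in O_i'']\le8\Lambda\lambda/m=1/(2B).$$
Moreover, $O_i''$ is independent of $O_j$ for $j\ne i$.

As $P_i$ and $P_j$ are disjoint, every element of $O_i\cap O_j$ lies in $O_i'\cup O_i''\cup O_j'\cup O_j''$. Consequently,
$$\mathbb E\sum_{i<j}|O_i\cap O_j|\le\sum_{i\ne j}\mathbb E\big(|O_i'|+|O_i''\cap O_j|\big)\le\frac{2kL}{B}+\frac{4kL}{2B}=\frac{4kL}{B}.$$
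Fix an outcome in which the sum is at most $4kL/B$.

*Step 3: restoring disjointness.* Erase closed subwalks so that each $W_i$ becomes a path. Let each vertex be *owned* by a path that has the most expensive edge at this vertex. A terminal lies only on its own path.

If path $i$ visits a vertex $x$ owned by a path $j\ne i$, then its two edges at $x$ cost at most $2|\{t:(x,t)\in O_i\cap O_j\}|$. Call an edge of a path *bad* if the path does not own one of its ends, or if the edge comes from an unfinished piece. By Step 2 and (5), the bad edges cost at most
$$\frac{8kL}{B}+\frac{\eta L}{4\Lambda}\le\frac{3\eta L}{4\Lambda}.$$
Every other edge is a single-edge piece or lies on an inserted path $Q_a$, so it is covered.

Let each path skip the vertices that it does not own. The result is a linkage. A new edge replaces a sequence of bad edges, and its $c_\mu$-cost is at most $\Lambda$ times their $c$-cost. The same bound holds for a bad edge that remains. The total $c_\mu$-cost is therefore at most $(1+\eta/4)OPT(c)+3\eta L/4\le OPT(c)+\eta L$. □

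### 4.2 Dynamic Programming over Cells

We now fix $\mu$ such that $\mu(V)/L$ is small and $OPT(c_\mu)\le2L$. The letters $T$, $g$ and $\xi$ receive new values. Choose a constant $T$ with $2\Lambda(1-\frac1{2\Lambda})^T\le\eta$, and define the constants
$$q_0=k,\qquad q_{r+1}=19\Lambda q_r^2,\qquad q=q_T.$$
We also need the small numbers
$$D=q\lceil11\log_2(2L+1)\rceil,\qquad g=\lceil\log_2(8L^{8q})\rceil,\qquad H=8g+\Big\lceil\frac{4\Lambda qDg\,\mu(V)}{\eta L}\Big\rceil.$$

The integers $1,\dots,2L$ are called *levels*. Draw independent uniform numbers $\xi_x$ for all vertices and $\xi_t$ for all levels.

- A vertex $x\in U$ is a *portal* of the set $U\subseteq V$ if it is a terminal or if $H\mu(x)\ge\xi_x\mu(U)$. A portal of $U$ is also a portal of every subset of $U$ that contains it.
- An integer interval $[a,b)\subseteq[0,2L+1)$ is *admissible* if each $t\in\{a,b\}$ that is a level satisfies $H/\xi_t\ge b-a$.
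- The only *cell* of stage 0 is $V$. Let $U$ be a cell of stage $r<T$, let $x_1,\dots,x_p$ be portals of $U$ with $0\le p\le q_r$, and let $I_1,\dots,I_p$ be admissible. If the set
$$\{v\in U: d(x_j,v)\in I_j\text{ for }j=1,\dots,p\}\tag{7}$$
is non-empty, it is a cell of stage $r+1$.

A *state* consists of a cell $U$ and at most $q$ ordered pairs of portals of $U$. Different pairs have no common vertex, but the two members of a pair may coincide. For each state, the algorithm stores vertex-disjoint paths inside $U$ that join these pairs. Initially, these are single edges and single vertices.

The cells $U$ are processed by increasing size. For every partition of $U$ into two cells and every choice of one state for each of them, take the paths stored for the two states. Try all ways of concatenating all these paths into at most $q$ paths, using edges from the last vertex of one path to the first vertex of another. If all ends of the result are portals of $U$, it is a candidate for the corresponding state of $U$. Each state keeps its cheapest candidate under $c_\mu$. The output is the linkage stored for $V$ and the pairs $(s_i,t_i)$.

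**Lemma 5.** With probability at least $3/4$, the algorithm runs in time $F(k,\Lambda,\eta)L^{O(1)}$ and returns a linkage of $c_\mu$-cost at most $OPT(c_\mu)+2\eta L$.

**Proof.** Fix a linkage $\mathcal P$ that is optimal for $c_\mu$. With respect to a vertex $x$, an edge $(v,v')$ *ascends* the level $t$ if $d(x,v)<t\le d(x,v')$. It *descends* $t$ if $d(x,v')<t\le d(x,v)$. By the triangle inequality, an edge $e$ ascends at most $d(e)$ levels.

Suppose we are given $r<T$, a list of at most $q_r$ subpaths of $\mathcal P$, and the first vertex $x$ of one of them. A level is *good* for these data if at most $4\Lambda q_r$ edges of the listed subpaths ascend it with respect to $x$.

*Step 1: the random choices.* Every cell is an intersection of at most $q_0+\dots+q_{T-1}\le q$ sets of the form $\{v:d(x,v)\in I\}$, where $I$ is an interval. We apply Lemma 2 to the following triples, which do not depend on the random numbers.

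- The triples $(Y,\mu,\mu(U)/H)$, where $U$ is any non-empty intersection of this kind, and $Y$ is $U$ or the vertex set of a subpath of $\mathcal P$.
- The triples $(Y,1,z/H)$, where $z\in\{1,\dots,2L+1\}$, and $Y$ consists of all levels of an interval, or of those that are good for some fixed data.

There are at most $L^{8q}$ triples. So with probability at least $3/4$ the following hold.

(a) Every cell has at most $6H+g+2k$ portals.

(b) A subpath of $\mathcal P$ that lies in a cell $U$ and contains no portal of $U$ has $\mu$-weight less than $g\mu(U)/H$.

(c) For $z\le 2L+1$, an interval of at most $4z+1$ levels contains at most $30H+g$ levels with $H/\xi_t\ge z$.

(d) For $z\le 2L+1$ and any data, if an interval contains at least $z/8$ good levels, then one of them has $H/\xi_t\ge z$.

Applying (c) to the powers of two $z$ shows that every integer lies in a small number of admissible intervals. By (a) and induction on the stage, every vertex lies in a small number of cells, and these can be listed from (7). The number of states is thus at most $n$ times a small quantity. Two states can be combined in a constant number of ways. This gives the running time.

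*Step 2: a tree of cells.* For the analysis, we build a binary tree of cells in which the children of a node partition it. Each node $U$ carries *runs*. These are disjoint subpaths of $\mathcal P$ that lie in $U$ and whose ends are portals of $U$. The root is $V$, and its runs are the paths of $\mathcal P$.

When a node is split, its runs are broken at the edges between the two children. Each fragment is then *trimmed* to the part between its first and last portal of the child that contains it. A fragment without a portal is trimmed away entirely. What remains are the runs of the children. The ends of a run are never trimmed later, because they stay portals.

The tree grows in $T$ rounds. At the start of round $r=0,\dots,T-1$, every leaf $U$ is a cell of stage $r$ with runs $R_1,\dots,R_p$, where $p\le q_r$. Let $R_j$ lead from $x_j$ to $y_j$, and put $M=\sum_jd(R_j)$.

For each $j$, consider the levels that are good for $r$, these runs and $x_j$. At most $M/(4\Lambda q_r)$ levels are not good. We subdivide $[0,2L+1)$ recursively. At an interval $[a,b)$ of length $z$, we stop if $z=1$ or if fewer than half of the levels $a<t<b$ are good.

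Otherwise, at least $z/4$ of these levels are good, and at least $z/8$ good levels lie in $[a+z/16,\,b-z/16]$. By (d), one of them has $H/\xi_t\ge z$, and we *cut* the interval into $[a,t)$ and $[t,b)$. All intervals obtained in this way are admissible. The recursion has depth at most $\log_{16/15}(2L+1)\le11\log_2(2L+1)$. By the stopping rule, at most $M/(2\Lambda q_r)$ levels remain uncut.

For $j=1,\dots,p$ in turn, we split all current leaves in the subtree of $U$ according to the values $d(x_j,\cdot)$, following the $j$-th subdivision. A split with an empty side is omitted. Every new node $U'$ has the form (7) and is a cell of stage $r+1$.

Along a path, ascents and descents of a level alternate. Hence at most $9\Lambda q_r$ edges of $R_1,\dots,R_p$ cross a good level in either direction. Any of their edges that enters $U'$ crosses one of at most $2q_r$ good levels. So $R_1,\dots,R_p$ have at most
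$$q_r+18\Lambda q_r^2\le q_{r+1}$$
maximal subpaths inside $U'$. Since trimming removes only prefixes and suffixes, each of these contains at most one fragment, and thus at most one run, of $U'$. This maintains the bound on the number of runs. The final tree has depth at most $D$.

*Step 3: progress in one round.* With respect to $x_j$, the run $R_j$ ascends all the levels $1,\dots,d(x_j,y_j)$. If an edge ascends a cut level, its ends lie in different leaves after the round, so it belongs to no run any more. The edges of $R_j$ that disappear for this reason have total $d$-length at least $d(x_j,y_j)-M/(2\Lambda q_r)$.

By (2), $\sum_jd(x_j,y_j)\ge M/\Lambda$. So the round removes length at least $M/(2\Lambda)$ from the runs of $U$. After $T$ rounds, the runs of all leaves have total $d$-length at most
$$2L\Big(1-\frac1{2\Lambda}\Big)^T\le\frac{\eta L}{\Lambda}.\tag{8}$$

At a node $U'$, at most $2q$ subpaths without portals are trimmed. Nodes of equal depth are disjoint. By (b), the set $Z$ of all trimmed vertices satisfies
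$$\mu(Z)\le\frac{2qDg\,\mu(V)}{H}\le\frac{\eta L}{2\Lambda}.\tag{9}$$

*Step 4: the cost.* Let $\mathcal P'$ arise from $\mathcal P$ by skipping $Z$ and the inner vertices of the runs of the leaves. A new edge has $c_\mu$-cost at most $\sum\Lambda d(e)$, summed over the edges $e$ that it replaces.

If such an edge $e$ is not covered, then $\Lambda d(e)=c_\mu(e)$, and $e$ causes no increase. If $e$ is covered, then either it lies on a run of a leaf, or it has an end $x\in Z$, in which case $d(e)\le\mu(x)$. By (8) and (9),
$$c_\mu(\mathcal P')\le c_\mu(\mathcal P)+\eta L+2\Lambda\mu(Z)\le OPT(c_\mu)+2\eta L.$$

The ends of the runs of a node form a state. We claim that the system stored for this state costs no more than the subpaths of $\mathcal P'$ between these ends. At a leaf, these subpaths are the initial system. At any other node, they are concatenations of the corresponding subpaths of the two children. The algorithm tries the same concatenation on the systems stored for the children, which are disjoint because they lie in disjoint cells. The claim follows by induction, and at the root it proves the lemma. □

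**Theorem 2.** There is a randomized algorithm that, given a $(\Lambda,L)$-instance and $\varepsilon\in(0,1]$, runs in time $F(k,\Lambda,\varepsilon)L^{O(1)}$ and, with probability at least $1/2$, returns a linkage of cost at most $OPT(c)+\varepsilon L$.

**Proof.** Take $\eta=\varepsilon/3$. By Lemma 3, Markov's inequality and Lemma 4, with probability at least $1/2$ the ratio $\mu(V)/L$ is small and $OPT(c_\mu)\le OPT(c)+\eta L\le2L$. Then Lemma 5 applies, and $c\le c_\mu$ gives the cost bound.

A trial that exceeds the time bound is stopped and returns the edges $(s_i,t_i)$. One trial succeeds with probability at least $3/8$, so the better of two trials succeeds with probability more than $1/2$. □

### 4.3 Almost Disjoint Paths in Arbitrary Directed Graphs

To apply Theorem 2 to an arbitrary graph, we allow a path to ignore the other paths on any stretch for which it pays $\Lambda$ times the cost.

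**Theorem 3.** Let $G$ be a directed graph with positive rational edge costs $c$ and $k\ge2$ terminal pairs that admit a linkage. Let $OPT$ be the minimum cost of a linkage, and let $\varepsilon\in(0,1]$. A randomized algorithm with running time $F(k,\varepsilon)N^{O(1)}$ finds, with probability at least $1/2$, paths $P_i$ from $s_i$ to $t_i$ and marks some edges on each of them, such that

1. the paths have total cost at most $(1+\varepsilon)OPT$,
2. the marked edges, summed over all paths, cost at most $\varepsilon\,OPT$,
3. unmarked edges of different paths have no common vertex.

**Proof.** One of the numbers $2^jc(e)$, where $e$ is an edge and $0\le j\le\lceil\log_2n\rceil$, is a value $\Gamma$ with $OPT\le\Gamma\le2\,OPT$. Suppose first that $\Gamma$ is known. Put
$$\tau=\frac{\varepsilon\Gamma}{4n},\qquad\ell(e)=\lceil c(e)/\tau\rceil,\qquad L=\lceil4n/\varepsilon\rceil+n\le6n/\varepsilon,\qquad\Lambda=\lceil2/\varepsilon\rceil.$$
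Let $d(x,y)$ be the minimum of $2L$ and the $\ell$-distance from $x$ to $y$ in $G$. On the complete graph, let $c'=\min\{\ell,\Lambda d\}$, where $\ell=\infty$ outside $G$. A linkage has at most $n$ edges, so $OPT(c')\le OPT/\tau+n\le L$. Thus $c'$ and $d$ form a $(\Lambda,L)$-instance.

With probability at least $1/2$, Theorem 2 with accuracy $\varepsilon/6$ gives a linkage of $c'$-cost at most $OPT/\tau+2n<2L$. On its edges, $d$ is the true $\ell$-distance. Replace each of its edges with $c'<\ell$ by an $\ell$-shortest path in $G$, and mark the inserted edges. Then erase closed subwalks. Condition 3 holds, and
$$c(\text{unmarked edges})+\Lambda\,c(\text{marked edges})\le OPT+2n\tau\le(1+\varepsilon)OPT.$$
This implies conditions 1 and 2. Since $\Gamma$ is not known, we try all candidates and keep a valid result with the smallest left-hand side. □

### 4.4 Approximation of Directed $\Delta_\beta$SCP

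It remains to remove the intersections. We cannot simply skip the marked stretches, because the factor in (1) grows with the number of skipped edges. We therefore keep a sparse subset of their vertices and let the other paths give way there.

**Theorem 4.** There is a randomized algorithm that, given an instance of directed $\Delta_\beta$SCP with $k$ terminals and $\varepsilon\in(0,1]$, runs in time $F(k,\beta,\varepsilon)N^{O(1)}$ and, with probability at least $1/2$, returns a Steiner cycle of cost at most $1+\varepsilon$ times the optimum. The same holds if the cyclic order of the terminals is prescribed.

**Proof.** We can try all $(k-1)!$ cyclic orders, so let the order be prescribed, and let $OPT$ be the optimum for it. Split each terminal into a source, which keeps the outgoing edges, and a sink, which keeps the incoming edges. Pair each source with the sink of the next terminal. Linkages for these pairs correspond to Steiner cycles with the given order.

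Put $\gamma=\beta^{\lceil\log_22k\rceil}$. Let $r=2^a$ be the least power of two with $r\ge8k\gamma/\varepsilon$, and let $\eta=\varepsilon/(4\gamma\beta^a)$. Apply Theorem 3 with accuracy $\eta$, and assume that it succeeds. A *visit* is an occurrence of an inner vertex on one of the paths. Visits occur only at non-terminals. A visit is *weak* if both of its edges are marked. By condition 3, every vertex has at most one visit that is not weak.

Number the visits along each path consecutively. For $\theta\in\{0,\dots,r-1\}$, skip all weak visits whose number is not congruent to $\theta$ modulo $r$. Each new edge replaces at most $r$ marked edges, and we mark it. By (1), the marked edges now cost at most $\beta^a\eta\,OPT$.

Call a remaining visit a *conflict* if its vertex still lies on two or more paths. Such a vertex has a remaining weak visit, and each weak visit remains for exactly one $\theta$. So an unmarked edge is incident with a conflict for at most $2k$ values of $\theta$. For some $\theta$, the unmarked edges incident with conflicts therefore cost at most $(2k/r)\cdot2\,OPT$. We try all values of $\theta$.

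Divide each maximal sequence of consecutive conflicts on a path into blocks of $k$ visits and a remainder of fewer than $k$ visits. A vertex has at most $k$ visits, so any $j$ blocks contain at least $j$ distinct vertices. By Hall's theorem, we can choose one visit from each block so that the chosen vertices are distinct. Skip all other conflicts.

The paths are now disjoint and form a Steiner cycle. Each new edge replaces at most $2k$ edges, all of them incident with conflicts. By (1), the cycle costs at most
$$(1+\eta)OPT+\gamma\Big(\beta^a\eta+\frac{4k}{r}\Big)OPT\le(1+\varepsilon)OPT.\qquad\square$$

## 5 CONCLUSION

For directed graphs and every fixed $\beta>1$, each approximation ratio above 1 can be reached by a randomized algorithm whose exponent does not depend on the number of terminals. Reaching the ratio 1 in this way is W[1]-hard. Table 1 places these results among the known ones.

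| $c$ function | directed $G$ | undirected $G$ |
|---|---|---|
| $\Delta$ | exact | exact |
| $\Delta_\beta$, $\beta>1$ | $1+\varepsilon$ (Theorem 4); exact solution is W[1]-hard (Theorem 1) | $1+\varepsilon$ [4, 6] |
| general | no polynomial ratio unless $P=NP$ [18] | $1+\varepsilon$ [4, 6] |

Table 1. Approximability of SCP in time $F(k)N^{O(1)}$ for fixed $\beta$ and $\varepsilon$. The symbol $\Delta$ denotes the triangle inequality. The entries $1+\varepsilon$ refer to randomized algorithms.

Our function $F$ grows very fast, mainly because the number of runs is squared in every round of Lemma 5. Is there a scheme that is single-exponential in $k$ for fixed $\beta$ and $\varepsilon$? Randomness is used only to choose the ranks, the portals and the admissible intervals. Can it be removed without moving $k$ or $\varepsilon$ into the exponent of $N$?
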